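\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\BSC}{\mathrm{BSC}}

\begin{document}

\title{An Infinite Hierarchy of Universal Codes\\ for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical coding theory the binary symmetric channel is a worst case: linear
codes that achieve its capacity leave vanishing equivocation per symbol on every
symmetric binary-input channel of the same capacity. We show that no set of
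channels of bounded dimension has this property once the outputs are quantum. Our
main result concerns symmetric binary-input channels that output classical data
together with a $d$-level system. For every $d$ and every $0<R<1$, there are linear
codes of rate $R$ that are reliable on all such channels of capacity at least $R$,
and that fail under every decoder on a channel with $d+1$ levels and capacity
greater than $R$. In the opposite direction, every family of finite-dimensional
classical-quantum channels with a fixed finite input alphabet contains finitely many
members that reproduce, to within $\epsilon$ per symbol, the mutual information of
every code of every length on the whole family. No computable function of $\epsilon$
and the alphabet size bounds the output dimension that this requires. As a classical
by-product, the duals of capacity-achieving polar codes for a binary symmetric
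channel of capacity at most $1/2$ do not achieve the capacity of a binary symmetric
channel. Throughout, the receiver knows the channel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} quantum states that do not commute can be placed relative to
each other in far more ways than two probability distributions. A pair of
distributions is described, for the purposes of communication, by the law of one
likelihood ratio. A pair of states can be irreducible in any dimension. It is natural
to ask whether a code can tell the difference.

The question matters whenever one code has to serve several channels, as it does in
networks. Hirche, Morgan and Wilde \cite{HMW16} approached the Han-Kobayashi region
of the classical-quantum interference channel by treating the two receivers as a
compound channel. Since a polar code \cite{A09,WG13} is tailored to one channel,
they aligned the codes for the two receivers by the method of \cite{HU13}. This
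produces a code for a prescribed list of channels. It leaves open which other
channels that code can serve, and whether some list would take care of them all.

Classically these questions have a simple answer. Polar codes are not universal
under successive cancellation decoding \cite{HKU09}, and the constructions of
\cite{HU13,SW16} repair this defect. Under optimal decoding, however, a list of one
channel is enough. The binary symmetric channel (BSC) is the least capable symmetric
binary-input channel of a given capacity \cite{S11,GNSW13}, and this order is
preserved by tensor powers \cite{KM77}. \c{S}a\c{s}o\u{g}lu \cite{S11} used this to
establish the universality of polar codes designed for the BSC.

In the quantum setting, codes for compound channels are known to exist
\cite{BB09,H09}, but less is known about what makes a given code universal. Renes
\cite{R18} showed that the BSC is dual to a channel with pure output states. Hirche
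and Reeb \cite{HR18} observed that this pure-state channel can violate the classical
bounds on combining two channel uses, and conjectured bounds in which either it or
the BSC is extremal. One might therefore hope that these two channels, or at worst
all qubit channels, would be a sufficient test.

In this article we prove that no such test exists. For symmetric binary-input
channels and at every rate strictly between zero and one, each additional output
dimension imposes a new condition on a linear code (Theorem~\ref{main}). Moreover, a
capacity-achieving polar code for a single finite-dimensional symmetric channel
always fails on some symmetric channel of larger capacity, whatever measurement is
used (Corollary~\ref{polar}). The lack of universality that alignment addresses is
thus a property of the code itself, and no better decoder can remove it. The proof
has two parts. We first show that any short linear code can be planted in a
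capacity-achieving one. We then show that the largest Bhattacharyya parameter at a
given capacity grows strictly with the dimension.

We complement this with a positive result: up to a loss of $\epsilon$ bits per
symbol, finitely many test channels always suffice, for all codes and all
blocklengths at once (Theorem~\ref{net}). This holds for any finite input alphabet
and without symmetry, so it also covers multiple access and interference channels.
Classically one would prove it by merging output symbols, as in \cite{TV13}. Our
proof uses compactness instead, and we show that no computable bound on the
dimension is possible (Proposition~\ref{noncomp}). Finally, we determine to within
constant factors how badly low-rate codes that are universal for classical channels
can perform on quantum channels, and how badly their duals can perform on the BSC.

Some related work asks different questions. Watanabe \emph{et al.} \cite{WHMC26}
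show that a fixed coding scheme can lose error exponent on a family of
classical-quantum channels, whereas we let the decoder depend on the channel and
study the rate. Beigi and Gohari \cite{BG14} study dimension bounds for auxiliary
systems in single-letter formulas. Alrabiah and Guruswami \cite{AG26} use symmetric
classical-quantum channels to bound the rates of binary codes.

Section~\ref{prel} fixes notation and lists the known results that we use.
Section~\ref{compound} contains the planting construction, which we apply in
Section~\ref{hier} to obtain the hierarchy. Section~\ref{finite} treats finite test
sets and Section~\ref{classical} treats classical codes and their duals. We close in
Section~\ref{concl} with some open questions.

\section{Preliminaries}\label{prel}

\subsection{Notation and definitions}

All Hilbert spaces are finite-dimensional, $\log$ has base two, and $h$ is the
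binary entropy. For positive semi-definite operators, normalized or not, we write
$H(A)=-\tr A\log A$ and $D(A\|B)=\tr A(\log A-\log B)$.

A classical-quantum channel $W:x\to\rho_x$ has input alphabet $\{0,1\}$, except in
Section~\ref{finite}. With $\bar\rho=(\rho_0+\rho_1)/2$, its symmetric Holevo
information, Bhattacharyya parameter and fidelity are
\begin{equation}
I(W)=H(\bar\rho)-\tfrac12H(\rho_0)-\tfrac12H(\rho_1),\qquad
Z(W)=\tr\sqrt{\rho_0}\sqrt{\rho_1},\qquad
F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1^2 .
\label{IZ}
\end{equation}
Uhlmann's theorem and data processing give
\begin{equation}
I(W)\le h\big((1-\sqrt{F(W)})/2\big).\label{uhl}
\end{equation}

The channel is \emph{symmetric} if $U\rho_0U=\rho_1$ for some Hermitian unitary $U$.
Its capacity is then $I(W)$. It has \emph{quantum dimension at most $d$} if $\rho_0$
and $\rho_1$ are simultaneously block diagonal with blocks of size at most $d$. The
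number of blocks is unrestricted, so the output consists of arbitrary classical data
and a $d$-level system, and $d=1$ is the classical case. Any channel has a
\emph{symmetrization}, with outputs $(\rho_0\oplus\rho_1)/2$ and
$(\rho_1\oplus\rho_0)/2$. It is symmetric and has the same $I$, $Z$ and block sizes.

We denote by $\cW_d(R)$ the set of symmetric channels with quantum dimension at most
$d$ and $I(W)\ge R$, and by $\cW_\infty(R)$ the union of these sets over $d$.

\subsection{Linear codes and compound channels}

Let $W$ be symmetric. For $x\in\F^N$ put $\rho_x=\bigotimes_i\rho_{x_i}$ and
$U^x=\bigotimes_iU^{x_i}$. For a linear code $\cC\subseteq\F^N$, let $\rho_\cC$ be
the average of $\rho_x$ over $x\in\cC$. The mutual information and the equivocation
of a uniformly random codeword are
\begin{equation}
I(\cC,W)=D(\rho_0^{\otimes N}\|\rho_\cC),\qquad H(\cC|W)=\dim\cC-I(\cC,W).
\end{equation}
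By symmetry, $I(\cC,W)$ is the capacity of the channel $x\to\rho_x$ with input
alphabet $\cC$. Let $P_e(\cC,W)$ be the average error probability of the best
measurement for $\cC$ and $W$. Revealing the coset of a subcode $\cC_1\subseteq\cC$
to the receiver shows that
\begin{equation}
P_e(\cC,W)\ge P_e(\cC_1,W),\qquad H(\cC|W)\ge H(\cC_1|W).\label{sub}
\end{equation}

A sequence of linear codes with lengths $N\to\infty$ has \emph{rate} $R$ if
$\dim\cC/N\to R$. It is \emph{reliable} on a set $\cS$ of channels if
$\sup_{V\in\cS}P_e(\cC,V)\to0$, and it \emph{fails} on $W$ if $P_e(\cC,W)\to1$. It
\emph{achieves the capacity of} $\cS$ if it is reliable on $\cS$ and has rate
$\inf_{V\in\cS}I(V)$. We call a sequence of rate $R$ \emph{$d$-universal} if it is
reliable on $\cW_d(R)$.

In this notation the classical result \cite{KM77,S11,GNSW13} states that, if
$h(\delta)=1-R$, then
\begin{equation}
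I(\cC,V)\ge I(\cC,\BSC_\delta)\qquad\text{for all }V\in\cW_1(R)\text{ and all }\cC.
\label{bsc}
\end{equation}

\subsection{Polar codes}\label{polarprel}

For $N=2^n$ the polar transform $G_N$ equals
$\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, up to a
permutation of its columns that we ignore. Send $U^NG_N$ through a symmetric channel
$V$, where $U^N$ now denotes a uniform bit string, and put
$I_i=I(U_i;B^N|U^{i-1})$. A \emph{capacity-achieving polar sequence} for $V$ is
spanned by the rows of $G_N$ in a set $A$ with $|A|/N\to I(V)$ and
$\min_{i\in A}I_i\to1$ \cite{A09,WG13}.

\begin{lem}\label{polarsub}
Let $k\ge2$ be a power of two, and let $\cL$ be the repetition code or the
even-weight code of length $k$. Up to the order of the coordinates, the code of
length $N=km$ in a capacity-achieving polar sequence for $V$ contains a subcode of
$\cL^m$ of dimension at least $mI(\cL,V)-o(m)$.
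\end{lem}
\begin{IEEEproof}
We have $G_N=G_k\otimes G_m$, and the last $\dim\cL$ rows of $G_k$ span $\cL$. Hence
the last $m\dim\cL$ rows of $G_N$ span a copy of $\cL^m$. By the chain rule, the
$I_i$ for these rows sum to $mI(\cL,V)$. Since
$\sum_{i\notin A}I_i=NI(V)-\sum_{i\in A}I_i=o(N)$ and $I_i\le1$, at least
$mI(\cL,V)-o(m)$ of these rows belong to $A$.
\end{IEEEproof}

\subsection{Known bounds}

For $A,B\ge0$ and $0<s<1$, the projector $\Pi$ onto the positive eigenspace of $A-B$
satisfies \cite{Aud07}
\begin{equation}
\tr A(\id-\Pi)+\tr B\Pi\le\tr A^{1-s}B^s.\label{aud}
\end{equation}
We also use the Powers-St\o rmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$
\cite{PS70}, and the strong converse: at a fixed rate above the capacity of a
classical-quantum channel, the success probability decays exponentially
\cite{ON99,W99}.

Let $c:\F^\ell\to\F^N$ be linear and let $0\le T\le\id$. Put
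$S=\sum_uU^{c(u)}TU^{c(u)}$ and $\Lambda=S^{-1/2}TS^{-1/2}$. The operators
$U^{c(u)}\Lambda U^{c(u)}$ sum to at most $\id$, so they define a decoder. By the
Hayashi-Nagaoka inequality \cite{HN03}, its error probability for every message is
\begin{equation}
1-\tr\rho_0^{\otimes N}\Lambda\le2\big(1-\tr\rho_0^{\otimes N}T\big)
+4\sum_{u\ne0}\tr\rho_{c(u)}T.\label{hn}
\end{equation}

Finally, let $\cR_k$ be the repetition code of length $k$. For symmetric $W$ the
function $s\mapsto\tr\rho_0^{1-s}\rho_1^s$ is convex and symmetric about $1/2$, so
its minimum is $Z(W)$. The quantum Chernoff bound \cite{NS09} then gives
$P_e(\cR_k,W)\ge Z(W)^k2^{-o(k)}$, while (\ref{aud}) gives
$P_e(\cR_k,W)\le Z(W)^k/2$. The equivocation is at least the conditional min-entropy
$-\log(1-P_e)\ge P_e$ \cite{T16}, and at most $h(P_e)$ by Fano's inequality.
Therefore
\begin{equation}
Z(W)^k\,2^{-o(k)}\le H(\cR_k|W)\le h\big(Z(W)^k/2\big),\label{rep}
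\end{equation}
where the $o(k)$ term may depend on $W$.

\section{Linear codes for compound channels}\label{compound}

We now show that a capacity-achieving code can contain a large subcode of $\cL^m$,
for any short code $\cL$. The sets of channels that we need are infinite, so all
estimates have to be independent of the output space. We begin with such an estimate
for hypothesis testing.

\begin{lem}\label{stein}
Let $\tau\le K\sigma$ be states and let $n\ge2$. There is a projector $\Pi$ with
\begin{equation}
\tr\sigma^{\otimes n}\Pi\le2^{-nD(\tau\|\sigma)+n^{2/3}},\qquad
\tr\tau^{\otimes n}(\id-\Pi)\le e^{K+1}2^{-n^{1/6}}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Put $M=2^{nD(\tau\|\sigma)-n^{2/3}}$, and let $\Pi$ project onto the positive
eigenspace of $\tau^{\otimes n}-M\sigma^{\otimes n}$. The first bound is immediate.
Let $\tau$ and $\sigma$ have eigenpairs $(\tau_i,v_i)$ and $(\sigma_j,w_j)$, and let
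the random variable $L$ equal $\ln(\tau_i/\sigma_j)$ with probability
$\tau_i|\langle v_i|w_j\rangle|^2$. Then $\mathbb EL=D(\tau\|\sigma)\ln2$,
$\mathbb Ee^{-L}\le1$ and $\mathbb Ee^{L}=\tr\tau^2\sigma^{-1}\le K$. For $0<s<1$ we
have $e^{-sL}\le1-sL+s^2e^{|L|}$, so
\begin{equation}
\tr\tau^{1-s}\sigma^s=\mathbb Ee^{-sL}\le2^{-sD(\tau\|\sigma)}e^{s^2(K+1)}.
\end{equation}
The second bound follows from (\ref{aud}) with $s=n^{-1/2}$.
\end{IEEEproof}

The next proof uses two known devices. We threshold a sum of projectors, as in the
quantum OR bound \cite{HLM17}, and we average over permutations of a fixed code,
following Shulman and Feder \cite{SF99}.

\begin{prop}\label{plant}
Let $\cS$ be a nonempty set of symmetric channels with $R=\inf_{V\in\cS}I(V)>0$. Let
$\cL\ne\{0\}$ be a linear code of length $k$, and put $r=\inf_{V\in\cS}I(\cL,V)$.
There is a sequence of linear codes $\cC$ of lengths $N=km$ that achieves the
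capacity of $\cS$ and contains subcodes $\cC_1\subseteq\cL^m$ of dimension
$mr-o(m)$.
\end{prop}
\begin{IEEEproof}
Data processing and subadditivity give $R\le r\le kR$. For large $m$ put
\begin{equation}
a=\lfloor mr-2N^{2/3}\rfloor,\qquad k_1=\lfloor mr-3N^{2/3}\rfloor,\qquad
k_0=\lfloor NR-3N^{2/3}\rfloor\ge k_1 .
\end{equation}
Below, every $o(1)$ term is uniform over $V\in\cS$.

We first build a test for a fixed $V\in\cS$. Write $\rho=\rho_0^{\otimes N}$,
$\sigma_1=\rho_\cL^{\otimes m}$ and $\sigma_0=\bar\rho^{\otimes N}$.
Lemma~\ref{stein}, with $K=2^k$ and with $K=2$, gives projectors $\Pi_1,\Pi_0$ such
that $\tr\rho\Pi_j=1-o(1)$ and
\begin{equation}
\tr\sigma_1\Pi_1\le2^{-mr+N^{2/3}},\qquad\tr\sigma_0\Pi_0\le2^{-NR+N^{2/3}}.
\end{equation}
Apply (\ref{hn}) to $\Pi_1$ and a uniformly random linear map $c:\F^a\to\cL^m$. The
sum in (\ref{hn}) has expectation at most $2^a\tr\sigma_1\Pi_1=o(1)$. We may thus
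fix $c$ so that the resulting operator $\Lambda$ has $\tr\rho\Lambda=1-o(1)$.

Let $S_0=\sum_uU^{c(u)}\Pi_0U^{c(u)}$, and let $\Pi$ project onto the eigenspaces of
$S_0$ with eigenvalue at least $1/N$. Then $\Pi$ commutes with every $U^{c(u)}$, and
$\Pi\le NS_0$. Since $\Pi_0\le S_0$, we have $\|(\id-\Pi)\Pi_0\|_\infty^2\le1/N$.
Hence
\begin{equation}
\|(\id-\Pi)\sqrt\rho\|_2\le N^{-1/2}+\|(\id-\Pi_0)\sqrt\rho\|_2=o(1).
\end{equation}
The operator $T=\Pi\Lambda\Pi$ satisfies $\sum_uU^{c(u)}TU^{c(u)}\le\Pi$. Both
$\sigma_1$ and $\sigma_0$ are invariant under the $U^{c(u)}$, and so
\begin{equation}
\tr\rho T=1-o(1),\qquad\tr\sigma_1T\le2^{-a},\qquad
\tr\sigma_0T\le2^{-a}\tr\sigma_0\Pi\le N2^{-NR+N^{2/3}}.\label{test}
\end{equation}

Next we choose the code, without reference to $V$. Let $G:\F^{k_0}\to\F^N$ be a
random linear map. The images of the basis vectors are independent, the first $k_1$
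being uniform in $\cL^m$ and the others uniform in $\F^N$. Let $\mu$ be $2^{k_1}$
times the uniform distribution on $\cL^m$ plus $2^{k_0}$ times the uniform
distribution on $\F^N$. Permutations of the $m$ blocks divide $\F^N$ into at most
$J=(m+1)^{2^k}$ orbits, and $\mu$ is constant on each. For an orbit $O$, the number
$n(O)$ of $u\ne0$ with $G(u)\in O$ has expectation at most $\mu(O)$. We can
therefore fix $G$ with $\sum_On(O)/\mu(O)\le J$. For a uniformly random permutation
$\pi$ of the blocks, and for every $V$, it follows that
\begin{equation}
\mathbb E_\pi\sum_{u\ne0}\rho_{\pi G(u)}\le J\big(2^{k_1}\sigma_1+2^{k_0}\sigma_0\big).
\end{equation}
By (\ref{hn}) and (\ref{test}), the encoder $\pi G$ has expected error probability
at most
\begin{equation}
o(1)+4J\big(2^{k_1-a}+N2^{k_0-NR+N^{2/3}}\big)=o(1).
\end{equation}
The optimal error probability does not depend on $\pi$, so the same bound holds for
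$G$. In particular $G$ is injective for large $m$. We take $\cC$ to be its image,
and $\cC_1$ to be the span of the first $k_1$ generators.
\end{IEEEproof}

This determines exactly what a code for $\cS$ can lose on another channel. The
result is a counterpart, for capacity-achieving linear codes, of the operational
description of the more capable order in \cite{KM77}.

\begin{thm}\label{transfer}
Let $\cS$ be as in Proposition~\ref{plant} and let $W$ be symmetric. Then
\begin{equation}
\sup\ \limsup_{N\to\infty}\frac{H(\cC|W)}{N}
=\sup_{k}\ \max_{\cL\subseteq\F^k}\ \frac1k\Big(\inf_{V\in\cS}I(\cL,V)-I(\cL,W)\Big).
\end{equation}
On the left the supremum is over sequences that achieve the capacity of $\cS$, and
on the right $\cL$ is linear. If this number is positive, then some such sequence
has exponentially small success probability on $W$.
\end{thm}
\begin{IEEEproof}
If a sequence is reliable on $\cS$, Fano's inequality gives
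$\dim\cC\le\inf_VI(\cC,V)+o(N)$. Taking $\cL=\cC$ shows that the left side is at
most the right side. The left side is nonnegative, which covers $\cL=\{0\}$. For any
other $\cL$, take the codes of Proposition~\ref{plant}. By (\ref{sub}),
\begin{equation}
H(\cC|W)\ge H(\cC_1|W)\ge mr-mI(\cL,W)-o(m).
\end{equation}
If $r>I(\cL,W)$, then $\cC_1$ is a code of rate above capacity for $m$ uses of the
channel with input alphabet $\cL$. The strong converse and (\ref{sub}) give the last
claim.
\end{IEEEproof}

\section{The hierarchy of universal codes}\label{hier}

We will plant long repetition codes. By (\ref{rep}),
\begin{equation}
Z(W)>\sup_{V\in\cS}Z(V)\quad\Longrightarrow\quad
I(\cR_k,W)<\inf_{V\in\cS}I(\cR_k,V)\ \text{ for all large }k.\label{zrule}
\end{equation}
This leads us to maximize $Z$ at a given capacity.

\subsection{The largest Bhattacharyya parameter}

The expressions for $I$ and $Z$ in (\ref{IZ}) make sense for any pair $A,B\ge0$.
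They are continuous, homogeneous of degree one, and additive over blocks. Let $K_d$
be the set of their values on pairs of $d\times d$ matrices with $\tr(A+B)=2$. The
point $(I(W),Z(W))$ of any channel of quantum dimension at most $d$ lies in the
convex hull of $K_d$. Conversely, symmetrization and weighted direct sums realize
every point of this hull by a symmetric channel. Since $K_d$ is compact, the maximum
\begin{equation}
z_d(R)=\max\{Z(W): I(W)=R,\ W\text{ has quantum dimension at most }d\}
\end{equation}
exists for $0\le R\le1$, is attained by a symmetric channel, and is concave in $R$.
We have $Z(W)\le1$, with equality exactly when $\rho_0=\rho_1$. Hence $z_d(0)=1$ and
$z_d(R)<1$ for $R>0$. By concavity, $z_d$ is strictly decreasing, and it is locally
Lipschitz on $(0,1)$.

The next proposition rests on two perturbations. If an output state has a kernel that
the other does not share, a little noise raises $Z$ much faster than it lowers $I$.
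If there is no such kernel, tilting the states into a new dimension raises $I$ much
faster than it lowers $Z$.

\begin{prop}\label{strict}
For all $d\ge1$ and $0<R<1$ we have $z_{d+1}(R)>z_d(R)$.
\end{prop}
\begin{IEEEproof}
Let $(\rho_0,\rho_1)$ attain $z_d(R)$. We first show that the two states have the
same support. Let $P$ project onto the kernel of $\rho_0$, and suppose that
$P\rho_1P\ne0$. Replace $\rho_0$ by $\rho_0'=(1-\epsilon)\rho_0+\epsilon\rho_1$,
which preserves the blocks. Write
\begin{equation}
\sqrt{\rho_0'}=A+\sqrt\epsilon\,Y_\epsilon,\qquad A=\sqrt{(1-\epsilon)\rho_0}.
\end{equation}
Operator monotonicity gives $Y_\epsilon\ge0$, and the Powers-St\o rmer inequality
gives $\|Y_\epsilon\|_2\le1$. Squaring yields
\begin{equation}
AY_\epsilon+Y_\epsilon A+\sqrt\epsilon\,Y_\epsilon^2=\sqrt\epsilon\,\rho_1.\label{sq}
\end{equation}
Any limit point $Y$ as $\epsilon\to0$ therefore satisfies
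$\sqrt{\rho_0}\,Y+Y\sqrt{\rho_0}=0$, which forces $Y=PYP$. Multiplying (\ref{sq}) by
$P$ on both sides gives $PY_\epsilon^2P=P\rho_1P$. Thus
$Y_\epsilon\to Y=\sqrt{P\rho_1P}$, and the Bhattacharyya parameter increases by
\begin{equation}
\sqrt\epsilon\,\big(\tr Y\sqrt{\rho_1}+o(1)\big),\qquad
\text{where}\quad\tr Y\sqrt{\rho_1}\ge\tr Y\rho_1=\tr Y^3>0.
\end{equation}
By Fannes' inequality, $I$ changes by only $O(\epsilon\log(1/\epsilon))$. This
contradicts the Lipschitz continuity of $z_d$ near $R$. Hence
$\ker\rho_0\subseteq\ker\rho_1$, and the reverse inclusion follows in the same way.

Restricting to the common support, we may assume that $\rho_0$ and $\rho_1$ are
positive definite on a space $\mathcal H$. Choose a unit vector $u$ in one block, and
add to this block a new unit vector $e\perp\mathcal H$. Let $O_\theta$ rotate $u$
towards $e$ by the angle $\theta$ and fix the vectors orthogonal to both. The channel
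$W_\theta$ with outputs
\begin{equation}
O_\theta\rho_0O_\theta^\dagger\qquad\text{and}\qquad O_{-\theta}\rho_1O_{-\theta}^\dagger
\end{equation}
has quantum dimension at most $d+1$. The reflection $e\to-e$ maps $W_\theta$ to
$W_{-\theta}$. Since square roots commute with unitary conjugation, $Z(W_\theta)$ is
an even analytic function of $\theta$, and so
\begin{equation}
Z(W_\theta)=z_d(R)+O(\theta^2).\label{ztheta}
\end{equation}

The entropies of the two outputs do not depend on $\theta$. With
$\Gamma=(\rho_0-\rho_1)/2$, their average on $\mathcal H\oplus\mathbb Ce$ is
\begin{equation}
\begin{bmatrix}
\bar\rho+O(\theta^2)&\theta\,\Gamma|u\rangle+O(\theta^3)\\
\theta\,\langle u|\Gamma+O(\theta^3)&\theta^2\langle u|\bar\rho|u\rangle+O(\theta^4)
\end{bmatrix}.
\end{equation}
Taking the Schur complement, we find that its determinant is
$(\kappa\theta^2+O(\theta^4))\det\bar\rho$, where
\begin{equation}
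\kappa=\langle u|(\bar\rho-\Gamma\bar\rho^{-1}\Gamma)|u\rangle .
\end{equation}
Since $\bar\rho\pm\Gamma$ are positive definite,
$\|\bar\rho^{-1/2}\Gamma\bar\rho^{-1/2}\|_\infty<1$, and hence $\kappa>0$. All
eigenvalues but one converge to those of $\bar\rho$. Their total contribution to the
entropy is given by a contour integral that avoids zero, so it is analytic in
$\theta$. It is also even, and thus equals $H(\bar\rho)+O(\theta^2)$. By the formula
for the determinant, the remaining eigenvalue is $(\kappa+o(1))\theta^2$. Therefore
\begin{equation}
I(W_\theta)=R+\gamma,\qquad\gamma=(\kappa+o(1))\,\theta^2\log(1/\theta^2).
\end{equation}
Concavity, $z_{d+1}(0)=1$ and (\ref{ztheta}) now give
\begin{equation}
z_{d+1}(R)\ge\frac{R\,Z(W_\theta)+\gamma}{R+\gamma}
=z_d(R)+\frac{\gamma\,(1-z_d(R))}{R+\gamma}+O(\theta^2).
\end{equation}
As $\gamma/\theta^2\to\infty$, the right side exceeds $z_d(R)$ for small
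$\theta\ne0$.
\end{IEEEproof}

\subsection{Separation of the levels}

We can now state our main result.

\begin{thm}\label{main}
For every $d\ge1$ and $0<R<1$ there are a $d$-universal sequence of linear codes of
rate $R$ and a symmetric channel $W$, with quantum dimension at most $d+1$ and
$I(W)>R$, such that the success probability of every decoder on $W$ decays
exponentially with the blocklength.
\end{thm}
\begin{IEEEproof}
By Proposition~\ref{strict} and continuity, there is an $R'>R$ with
$z_{d+1}(R')>z_d(R)$. Let $W$ be a symmetric channel attaining $z_{d+1}(R')$. Since
$z_d$ is decreasing, every $V\in\cW_d(R)$ has $Z(V)\le z_d(R)<Z(W)$. Now apply
(\ref{zrule}) and Theorem~\ref{transfer} with $\cS=\cW_d(R)$.
\end{IEEEproof}

Every finite subset of $\cW_\infty(R)$ lies in some $\cW_d(R)$. Reliability on a
finite list of these channels therefore never implies reliability on all of them.
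The top of the hierarchy is nevertheless occupied, since Proposition~\ref{plant}
with $\cS=\cW_\infty(R)$ and $\cL=\F$ gives an $\infty$-universal sequence.

In a polar code nothing has to be planted, because the required subcodes are already
there.

\begin{cor}\label{polar}
For every finite-dimensional symmetric channel $V$ with $0<I(V)<1$ there is a
symmetric channel $W$ with $I(W)>I(V)$ on which every capacity-achieving polar
sequence for $V$ fails.
\end{cor}
\begin{IEEEproof}
Choose $d$ with $V\in\cW_d(I(V))$, and take $W$ from the preceding proof. By
(\ref{zrule}), there is a power of two $k\ge2$ with $I(\cR_k,W)<I(\cR_k,V)$. The
subcodes of Lemma~\ref{polarsub} fail on $W$ by the strong converse, and the claim
follows from (\ref{sub}).
\end{IEEEproof}

\section{Finite sets of test channels}\label{finite}

In this section channels have an arbitrary input alphabet $\mathcal X$ of finite
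size $q$ and need not be symmetric. \emph{Side information} is a family
$\sigma=(\sigma_x)$ of positive semi-definite operators on a system $E$ with
$\sum_x\tr\sigma_x=1$. We write $I(W|\sigma)$ for $I(X;B|E)$ in the state
$\sum_x|x\rangle\langle x|\otimes\rho_x\otimes\sigma_x$, and define
\begin{equation}
\dist(W,V)=\sup_\sigma\big|I(W|\sigma)-I(V|\sigma)\big|.
\end{equation}
The supremum ranges over systems $E$ of every finite dimension, and $W$ and $V$ may
have different output spaces. For every $N$ and every distribution on $\mathcal X^N$,
\begin{equation}
\big|I(X^N;B^N)_W-I(X^N;B^N)_V\big|\le N\dist(W,V).\label{hybrid}
\end{equation}
To see this, replace $W$ by $V$ in one position $i$ at a time. If $E$ denotes the
other outputs, the mutual information equals $I(X^N;E)+I(X_i;B_i|E)$, and only the
second term changes.

\subsection{Approximation by finitely many channels}

The proof below uses Petz's formula for the relative entropy \cite{P86} and
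multi-time correlation functions of the kind studied by Araki \cite{Ar73}. These
functions are bounded independently of the dimension, and they factorize over tensor
products.

\begin{thm}\label{net}
Let $\cS$ be any set of finite-dimensional channels with input alphabet
$\mathcal X$, and let $\epsilon>0$. There is a finite set $\cS_0\subseteq\cS$ such
that every $W\in\cS$ has some $V\in\cS_0$ with $\dist(W,V)\le\epsilon$.
\end{thm}
\begin{IEEEproof}
Call a bounded function $f(W,\sigma)$ \emph{tame} if the functions $f(W,\cdot)$, as
$W$ ranges over all channels, form a totally bounded set in the supremum norm. Tame
functions form a vector space that is closed under uniform limits. Since subsets of
totally bounded sets are totally bounded, it suffices to show that $I(W|\sigma)$ is
tame.

Put $\hat\rho=\sum_x\rho_x$ and $\hat\sigma=\sum_x\sigma_x$, and restrict to their
supports. Let
\begin{equation}
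\Omega=\hat\rho\otimes\hat\sigma,\qquad S=\sum_x\rho_x\otimes\sigma_x\le\Omega ,
\end{equation}
so that $\tr\Omega=q$ and $\tr S=1$. Expanding $\log\Omega$ gives
\begin{equation}
I(W|\sigma)=\sum_x(\tr\sigma_x)\,D(\rho_x\|\hat\rho)-D(S\|\Omega).
\end{equation}
All these relative entropies lie in $[-\log q,0]$. The sum is tame, since it is a
bounded linear combination of $q$ bounded numbers that depend only on $W$. It remains
to treat $D(S\|\Omega)$.

For $0<\eta<1$ let $S_\eta=(1-\eta)S+\eta\Omega$. Then
\begin{equation}
D(S_\eta\|\Omega)=(1-\eta)D(S\|\Omega)+(1-\eta)\log(1-\eta)+q\eta\log\eta
+\big[H((1-\eta)S)+H(\eta\Omega)-H(S_\eta)\big].
\end{equation}
With $w=1-\eta+q\eta$, the bracket is $w$ times the conditional entropy of a
classical bit, so it lies between $0$ and $w\,h(q\eta/w)$. Hence
$D(S_\eta\|\Omega)\to D(S\|\Omega)$ uniformly as $\eta\to0$, and we may fix $\eta$.

On the space of operators with the Hilbert-Schmidt inner product, consider the vector
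$\xi=\Omega^{1/2}$ and the positive operators
\begin{equation}
\Delta(Y)=\Omega Y\Omega^{-1},\qquad\Delta'(Y)=S_\eta Y\Omega^{-1}.
\end{equation}
Let $\nu$ be the spectral measure of $\Delta'$ in the vector $\xi$. Since
$S_\eta\le\Omega$,
\begin{equation}
D(S_\eta\|\Omega)=\int\lambda\log\lambda\,d\nu,\qquad
\int(1+\lambda^2)\,d\nu=q+\tr S_\eta^2\Omega^{-1}\le2q.
\end{equation}
The closed span of the functions $1/(\lambda+t)$, $t>0$, is an algebra by partial
fractions. By the Stone-Weierstrass theorem it equals $C_0[0,\infty)$. For every
$\epsilon'>0$, some finite linear combination of these functions therefore differs
from $\lambda\log\lambda$ by at most $\epsilon'(1+\lambda^2)$. It thus suffices to
show that $\langle\xi,(\Delta'+t)^{-1}\xi\rangle$ is tame for each fixed $t>0$.

Define the POVMs $a_x=\hat\rho^{-1/2}\rho_x\hat\rho^{-1/2}$ and
$b_x=\hat\sigma^{-1/2}\sigma_x\hat\sigma^{-1/2}$, and put
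\begin{equation}
c=(1-\eta)\sum_xa_x\otimes(\id-b_x).
\end{equation}
Then $0\le c\le(1-\eta)\id$ and $S_\eta=\Omega^{1/2}(\id-c)\Omega^{1/2}$. If $L_c$
denotes left multiplication by $c$, we have
$\Delta'=\Delta-\Delta^{1/2}L_c\Delta^{1/2}$. Put $g=\Delta(\Delta+t)^{-1}$. Since
$\Delta\xi=\xi$, the Neumann series gives
\begin{equation}
\langle\xi,(\Delta'+t)^{-1}\xi\rangle=\frac q{1+t}+\frac1{(1+t)^2}\sum_{n\ge1}f_n,
\qquad f_n=\langle\xi,L_c(gL_c)^{n-1}\xi\rangle .
\end{equation}
Here $|f_n|\le q(1-\eta)^n$, so the series converges uniformly. We are left with
showing that each $f_n$ is tame.

For $n\ge2$ we substitute the Mellin inversion formula
\begin{equation}
g=\int_{\mathbb R}\frac{(\Delta/t)^{z}}{2\sin\pi z}\,dy,\qquad z=\frac1n+iy,
\end{equation}
for each of the $n-1$ factors $g$. With $z_n=1-z_1-\dots-z_{n-1}$, this yields
\begin{equation}
f_n=\int\tr\big(c\,\Omega^{z_1}\cdots c\,\Omega^{z_n}\big)\,d\mu
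=(1-\eta)^n\sum_{x\in\mathcal X^n}\int m_{W,x}(z)\,m_{\sigma,x}(z)\,d\mu ,
\label{factor}
\end{equation}
where $\mu$ is a finite complex measure that depends only on $n$ and $t$, and
\begin{equation}
m_{W,x}(z)=\tr\prod_{j=1}^na_{x_j}\hat\rho^{\,z_j},\qquad
m_{\sigma,x}(z)=\tr\prod_{j=1}^n(\id-b_{x_j})\hat\sigma^{z_j}.
\end{equation}
For $n=1$, (\ref{factor}) holds with $\mu$ the point mass at $z_1=1$.

Whenever all the $z_j$ have positive real part, H\"older's inequality for Schatten
norms gives $|m_{W,x}(z)|\le q$ and $|m_{\sigma,x}(z)|\le1$. The functions $m_{W,x}$
are holomorphic in $z_1,\dots,z_{n-1}$. By Cauchy's estimates they are therefore
Lipschitz on the set where every $z_j$ has real part $1/n$, uniformly in $W$. By the
Arzel\`a-Ascoli theorem and the finiteness of $|\mu|$, they form a totally bounded
subset of $L^1(|\mu|)$. Finally, (\ref{factor}) gives
\begin{equation}
\sup_\sigma|f_n(W,\sigma)-f_n(V,\sigma)|
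\le\sum_{x\in\mathcal X^n}\|m_{W,x}-m_{V,x}\|_{L^1(|\mu|)},
\end{equation}
so $f_n$ is tame.
\end{IEEEproof}

It follows that the hierarchy converges, although it never terminates.

\begin{cor}\label{conv}
For every $0<R<1$ and $\epsilon>0$ there is a finite set
$\cS_0\subset\cW_\infty(R)$ such that every sequence of linear codes that is reliable
on $\cS_0$ satisfies
\begin{equation}
\limsup_{N\to\infty}\ \sup_{W\in\cW_\infty(R)}\frac{H(\cC|W)}N\le\epsilon .
\end{equation}
In particular this holds for all $d$-universal sequences of rate $R$, once $d$ is
large enough.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{net} to $\cW_\infty(R)$, and use (\ref{hybrid}) and Fano's
inequality.
\end{IEEEproof}

An outer code removes the remaining equivocation at the corresponding cost in rate:
take the subcodes $\cC_1$ of Proposition~\ref{plant} with $\cL=\cC$.

Theorem~\ref{net} also applies to each receiver in a network, with $\mathcal X$ the
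product of the senders' alphabets. Suppose that the classical variables $M,M'$ affect
the output only through $X^N$. Then
\begin{equation}
I(M;B^N|M')=I(X^N;B^N|M')-I(X^N;B^N|MM'),\label{cond}
\end{equation}
which changes by at most $2\epsilon N$ when $W$ is replaced by $V$. An arbitrary
compound multiple access channel thus has a finite sublist that reproduces all such
quantities, for all codes, to within $2\epsilon$ per symbol.

\subsection{The dimension of the test channels}

The proof of Theorem~\ref{net} does not bound the dimension of the channels in
$\cS_0$. This cannot be avoided, at least when the alphabet is allowed to vary.

\begin{prop}\label{noncomp}
There is no computable function $d(q,j)$ such that every channel with $q$ inputs is
within distance $1/j$ of a channel whose output space has dimension $d(q,j)$.
\end{prop}
\begin{IEEEproof}
For a two-player game, let $x,y$ range over the questions of both players and $a,b$
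over the answers. Say that $(x,a)$ and $(y,b)$ \emph{conflict} if $x=y$ and $a\ne b$,
or if $x,y$ can be asked together and the answers $a,b$ are then rejected. By
\cite{JNVWY20}, a game can be computed from any Turing machine with the following
properties. If the machine halts, there are finite-dimensional projective
measurements $\{P^x_a\}_a$ with $P^x_aP^y_b=0$ for all conflicting pairs. Otherwise
no entangled strategy wins with probability more than $1/2$.

An \emph{$\epsilon$-solution} consists of a state $\rho$ and operators
$\alpha_{x,a}\ge0$ of trace at most one, such that
$\|\sum_a\alpha_{x,a}-\rho\|_1\le\epsilon$ for all $x$ and
$\|\sqrt{\alpha_{x,a}}\sqrt{\alpha_{y,b}}\|_1\le\epsilon$ for all conflicting pairs.

Suppose that the machine halts. Let $p_x(a)$ be the normalized trace of $P^x_a$, and
let $W$ map $(x,a)$ to $P^x_a/\tr P^x_a$, or to any state if $P^x_a=0$. Let $V$ have
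outputs $\rho'_{x,a}$ and $\dist(W,V)\le1/j^2$, and put
$\alpha_{x,a}=p_x(a)\rho'_{x,a}$. By (\ref{cond}) with $N=1$, any two of the states
$\sum_a\alpha_{x,a}$ have symmetric Holevo information at most $2/j^2$, since the
corresponding states for $W$ coincide. Two conflicting inputs of nonzero weight have
symmetric Holevo information at least $1-1/j^2$, since their outputs under $W$ are
orthogonal. Pinsker's inequality and (\ref{uhl}) show that this is a
$(4/j)$-solution on the output space of $V$.

Conversely, consider $\epsilon$-solutions of arbitrary dimension with
$\epsilon\to0$. Let $\{M^x_a\}_a$ be the square-root measurement for
$\{\alpha_{x,a}\}_a$. Its error is at most
$\sum_{a\ne a'}\|\sqrt{\alpha_{x,a}}\sqrt{\alpha_{x,a'}}\|_1=o(1)$ \cite{BK02}. The
Powers-St\o rmer inequality gives $\|\sum_a\sqrt{\alpha_{x,a}}-\sqrt\rho\|_2=o(1)$.
Together these imply $\|M^x_a\sqrt\rho-\sqrt{\alpha_{x,a}}\|_2=o(1)$. Let the players
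share the canonical purification of $\rho$ and use these measurements, transposed for
the second player. They answer $a,b$ with probability
\begin{equation}
\tr\sqrt\rho\,M^x_a\sqrt\rho\,M^y_b=\tr\sqrt{\alpha_{x,a}}\sqrt{\alpha_{y,b}}+o(1),
\end{equation}
so they win with probability $1-o(1)$, and the machine halts.

If $d(q,j)$ existed, the machine would therefore run forever exactly when, for some
$j$, there is no $(4/j)$-solution of dimension $d(q,j^2)$. In a fixed dimension, the
least $\epsilon$ admitting a solution is the minimum of an explicit continuous
function on an explicit compact set, and it can be computed to any accuracy. The
non-halting machines would then be recursively enumerable, a contradiction.
\end{IEEEproof}

\section{Classical codes and their duals}\label{classical}

We return to binary inputs and look more closely at the first level of the hierarchy,
where the losses can be large. Throughout, $0<R<1$ and $0<\delta,\lambda<1/2$, with
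$h(\delta)=1-R$. We put $\theta=1-2\delta$ and
$Z_\lambda=Z(\BSC_\lambda)=2\sqrt{\lambda(1-\lambda)}$. As $R\to0$ we have
$\theta^2\sim2R\ln2$.

\subsection{Performance on quantum channels}

Let $P_\lambda$ be the channel with pure outputs
$\sqrt{1-\lambda}\,|0\rangle\pm\sqrt\lambda\,|1\rangle$. It has
$I(P_\lambda)=h(\lambda)$ and $Z(P_\lambda)=(1-2\lambda)^2$.

\begin{prop}\label{low}
If $(1-2\lambda)^2>Z_\delta$, then some $1$-universal sequence of rate $R$ fails on
$P_\lambda$, as does every capacity-achieving polar sequence for $\BSC_\delta$. On
the other hand, every $1$-universal sequence of rate $R$ is reliable on
$\cW_\infty(h(R/2))$.
\end{prop}
\begin{IEEEproof}
By (\ref{zrule}) and (\ref{bsc}), for large $k$ we have
$I(\cR_k,P_\lambda)<I(\cR_k,\BSC_\delta)=\inf_{V\in\cW_1(R)}I(\cR_k,V)$. The first
claim follows from Theorem~\ref{transfer}, and for polar codes from
Lemma~\ref{polarsub} as before.

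Now let $W$ be symmetric with $I(W)\ge h(R/2)$, so that $\sqrt{F(W)}\le1-R$ by
(\ref{uhl}). Some measurement turns $W$ into a classical channel with
$Z=\sqrt{F(W)}$ \cite{FC95}. The receiver can symmetrize it by first applying $U^b$
for a random bit $b$ that is then recorded. Classical channels satisfy $I\ge1-Z$
\cite{A09}, so the resulting channel belongs to $\cW_1(R)$.
\end{IEEEproof}

As $R\to0$, the capacity needed to make every $1$-universal sequence of rate $R$
reliable thus lies between $(\frac{\ln2}4+o(1))R\log(1/R)$ and
$(\frac12+o(1))R\log(1/R)$. It exceeds the rate by an unbounded factor.

\subsection{Dual codes}

On the erasure channel, a linear code of rate $R$ has vanishing equivocation per
symbol at capacity $R$ exactly when its dual does so at capacity $1-R$. For the BSC,
the duality of \cite{R18} turns the corresponding question into one about
$P_\lambda$, and so our construction applies. We give the argument in classical
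terms. Part (ii) follows the method of \cite{HSS21}.

\begin{prop}\label{dual}
(i) If $Z_\lambda>\theta^2$, then there is a $1$-universal sequence of rate $R$ whose
duals fail on $\BSC_\lambda$. The duals of every capacity-achieving polar sequence
for $\BSC_\delta$ fail there too. For $R\le1/2$, the hypothesis holds for some
$\lambda$ with $I(\BSC_\lambda)>1-R$.

(ii) If $Z_\lambda\le2^R-1$, then the duals of any sequence that achieves the
capacity of $\BSC_\delta$ contain subcodes of rate $1-R$ that are reliable on
$\BSC_\lambda$.
\end{prop}
\begin{IEEEproof}
(i) By (\ref{rep}), there is a power of two $k\ge2$ with
$H(\cR_k|\BSC_\lambda)>\theta^{2k}$. Let $\cL=\cR_k^\perp$ be the even-weight code.
Then
\begin{equation}
I(\cL,\BSC_\delta)=kR-1+h\big((1-\theta^k)/2\big)\ge kR-\theta^{2k}.
\end{equation}
By (\ref{bsc}) and Proposition~\ref{plant}, or by Lemma~\ref{polarsub} in the polar
case, we have codes $\cC$ with subcodes $\cC_1\subseteq\cL^m$ of codimension at most
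$m\theta^{2k}+o(m)$.

Decoding $\cC^\perp$ amounts to recovering the noise vector from its inner products
with $\cC$. Its inner products with $\cC_1$ are determined once each of its $m$
blocks is known up to complementation. Given this side information, the blocks are
independent and each has conditional entropy $H(\cR_k|\BSC_\lambda)$. The remaining
inner products supply only $m\theta^{2k}+o(m)$ bits. By the strong converse for
source coding with side information, the success probability tends to zero.

For the last claim, it suffices by continuity to show that $Z_\lambda>\theta^2$ when
$h(\lambda)=R\le1/2$. Tops\o e's bound $h(\lambda)\le Z_\lambda^{1/\ln2}$ \cite{T01}
gives $Z_\lambda\ge y$, where $y=R^{\ln2}$. The power series of $h$ gives
$R\ln2\ge\varphi(\theta^2)$, where $\varphi(v)=v/2+v^2/12+v^3/30$. Differentiation
shows that $\varphi(v)/v^{1/\ln2}$ decreases on $(0,1]$. At $v=2^{-\ln2}$ it exceeds
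$0.697>\ln2$. Hence $\varphi(y)>R\ln2\ge\varphi(\theta^2)$, and so $y>\theta^2$.

(ii) Let the random set $S$ contain each coordinate independently with probability
$R$. By (\ref{bsc}) applied to the erasure channel, the projection of $\cC$ onto $S$
has expected dimension at least $NR-o(N)$. The words of $\cC^\perp$ supported in $S$
form the dual of this projection, so their expected dimension is $o(N)$.
Samorodnitsky's inequality \cite{Sa20,HSS21} states that this expectation is at least
\begin{equation}
\log\sum_{c\in\cC^\perp}(2^R-1)^{|c|},
\end{equation}
where $|c|$ is the Hamming weight. A nonzero word survives $j$ random parity checks
with probability $2^{-j}$. For a suitable $j=o(N)$ we thus obtain subcodes of
$\cC^\perp$ with $\sum_{c\ne0}Z_\lambda^{|c|}\to0$. By the union bound, this sum is
at least their error probability.
\end{IEEEproof}

As $R\to0$, the two thresholds for $\lambda$ are asymptotic to $(R\ln2)^2$ and
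$(R\ln2)^2/4$. In the worst case, the dual of a capacity-achieving code therefore
tolerates a fraction $\Theta(R^2)$ of errors, even after discarding $o(N)$
dimensions. The Shannon limit for its rate is asymptotic to $R/\log(1/R)$.

\section{Conclusion}\label{concl}

We have shown that universal linear codes for symmetric binary-input
classical-quantum channels form an infinite hierarchy, with a strict step at every
output dimension and every rate between zero and one. No finite list of
finite-dimensional channels can take the place of the BSC. Finite lists do suffice up
to any positive loss in mutual information per symbol, and this extends to channels
with several senders.

Several questions remain. We have not estimated the size of the steps for $d\ge2$,
and Proposition~\ref{noncomp} does not exclude an explicit rate of convergence for
binary inputs. We do not know the limit of $z_d(R)$, or whether an
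infinite-dimensional channel attains it. Finally, our counterexamples for dual codes
do not reach rates close to one, where it is possible that the dual of every
capacity-achieving code for the BSC has vanishing equivocation per symbol at capacity.

\end{document}
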